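# An Exact Law of Global Modulation in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which local patterns does a network learn when a contrastive loss is applied only at its top? Tian (2023) proposed that upper layers steer lower ones toward patterns that take part in global structure, and analyzed this *global modulation* for the quadratic loss, two classes and one filter per receptive field. We determine the effect exactly for InfoNCE, many classes and any number of filters. The data come from $C$ random generators, each emitting $n$ unlabeled samples of $K$ patches. If $1\ll C\ll K$ and the top layer is kept optimal, gradient descent from random initialization decouples. Each filter ascends its between-pattern variance plus $1/n$ times its within-pattern variance. Without the top layer, the coefficient is $1$ for every $n$. For large $n$, a trained linear layer therefore does the work of an ideal data augmentation. For ReLU networks on token sequences, we deduce that filters become exact detectors of single relevant tokens and remain so forever. This needs no augmentation, holds under arbitrarily heavy clutter, and uses a constant number of samples per generator.

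## 1 Introduction

A contrastive loss acts on the output of a network, but the features that get reused sit in the lower layers. A lower-layer filter sees one patch, in which an object part and a piece of clutter may be equally common. Existing theory mostly credits data augmentation with telling the two apart (Tian et al., 2020; Wen & Li, 2021).

Tian (2023) suggested a second mechanism. A nonlinear filter has many local optima, and an upper layer can bias it toward patterns that co-occur with patterns in other receptive fields (RFs). That paper derives this *global modulation* for the quadratic loss, two latent classes and one filter per RF. Its experiments show much more. With InfoNCE, many classes and many filters, ReLU filters turn into individual relevant tokens and ignore the rest. Its theory explains why linear filters cannot do this, and leaves open why ReLU filters do.

In this paper we derive the limiting dynamics of the two-layer network. Each filter ascends

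$$\text{between-pattern variance}\;+\;\frac1n\cdot\text{within-pattern variance},$$

where $n$ is the number of training samples per latent class. The law holds for every $n\ge1$, every smooth activation and every bounded model of local patterns. It is the same whether positive pairs reveal class membership or carry no information. It follows that a linear top layer, which adds no nonlinearity, can change which features are learned. We then treat ReLU on token sequences and prove exact, permanent recovery of the relevant tokens.

The difficulty is feedback. The top layer is fitted to the same finite data set as the filters and amplifies any direction they happen to favor. We show that its anisotropy and the deviation of the filters from independent trajectories bound each other *linearly*, which closes the loop.

**Related works.** Tian (2022) shows that nonpositive ReLU weights on one-hot inputs never revive, and that a single node with fixed pair weights selects one mode. Wen & Li (2021) prove that a one-layer network learns sparse features with augmentation and dense noise without it. Liao et al. (2026) treat imbalanced features, using positive pairs with shared latent support. Meng & Wang (2024) derive limiting dynamics for a one-layer nonlinear model. Our top layer is a projection head. Gui et al. (2023) study such heads on frozen features. Xue et al. (2024) show, in linear and diagonal networks, how a head changes the weighting of features by the encoder. To our knowledge, no earlier result gives the dynamics of nonlinear filters under a trained InfoNCE head, or shows that the head can replace augmentation.

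Using redundancy between views in place of labels goes back to Becker & Hinton (1992) and Blum & Mitchell (1998). We also draw on the optimality of simplices for contrastive losses (Graf et al., 2021; Awasthi et al., 2022) and on coupling with independent particles (Sznitman, 1991; Mei et al., 2018).

## 2 Problem Setup

**Data.** A *local pattern* is a probability measure on the unit ball of $\mathbb R^d$, $d\ge2$. Let $Q$ be a random local pattern with any law. A *generator* $c\in[C]$ is a list $(Q_{c1},\dots,Q_{cK})$, and all $Q_{ck}$ are independent copies of $Q$. Each generator emits $n$ samples, whose patches $x_k\sim Q_{ck}$ are independent given the generators. The training set is $\{x[i]\}_{i\in I}$, with $I=[C]\times[n]$.

**Network and loss.** RF $k$ has $M$ unit-norm filters $w_{km}$. The top layer $V\in\mathbb R^{d_{\rm out}\times KM}$ has columns $v_{km}$, where $d_{\rm out}\ge C$. The output is

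$$f(x)=\sqrt{\frac{C}{KM}}\sum_{k,m}v_{km}\,h(w_{km}^\top x_k).$$

The prefactor sets the temperature. A positive pair $(i,i')$ has any law with uniform marginals under which $i$ and $i'$ share a generator. The choice $i'=i$ means *no augmentation*. Negatives $j_1,\dots,j_N$ are drawn independently and uniformly from $I$. With $d_{ij}^2=\frac12|f[i]-f[j]|^2$, the InfoNCE loss is

$$\mathcal L=\hat{\mathbb E}\,\psi(y),\qquad \psi(y)=\log\Big(1+\sum_{l=1}^Ne^{-y_l}\Big),\qquad y_l=d^2_{ij_l}-d^2_{ii'}.$$

Here $\hat{\mathbb E}$ averages over the indices.

**Training.** The filters start independent and uniform on the sphere. With step size $\eta\le1$,

$$V^t\in\arg\min_V\ \mathcal L(W^t,V)+\tfrac\lambda2\|V\|_F^2,\qquad w_{km}^{t+1}=\frac{w^t_{km}+\eta g^t_{km}}{|w^t_{km}+\eta g^t_{km}|},\tag{1}$$

where $g_{km}=-KM\,\nabla_{w_{km}}\mathcal L$. Any minimizer may be used. A filter stays put if the denominator vanishes.

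**Definition 1 (Effective energy).** For $1\le n\le\infty$ and $x\sim Q$,

$$\mathcal E_n(w):=\frac12\,\mathbb V_Q\,\mathbb E[h(w^\top x)\mid Q]+\frac1{2n}\,\mathbb E_Q\,\mathbb V[h(w^\top x)\mid Q].$$

Thus $2\mathcal E_1$ is the total variance of a filter. By Lemma 2 of Tian (2023), $\mathcal E_\infty$ is its quadratic-loss energy under the ideal augmentation that redraws a patch from the same pattern.

**Assumption 1.**

- Either $h\in C^\infty$, or $h$ is ReLU with $h'(0)=0$ and patches lie in a fixed finite set.
- For uniform $w$, we have $s_0:=2\mathbb E\,\mathcal E_\infty(w)>0$ and $0<\lambda<2Ns_0/(N+1)$.
- $K\ge C$.

**Explanation of the assumptions.** Disjoint RFs, conditional independence, normalized filters and a fully trained top layer are all taken from Tian (2023). The bound on $\lambda$ keeps weight decay from switching the top layer off.

**Notation.** We write $\operatorname{avg}$ for the average over $(k,m)$, put $P_w^\perp=\mathrm{Id}-ww^\top$, and set

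$$\delta:=1/C+\sqrt{C/K}.$$

Constants, written $L$ or hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the law of $Q$, on $h,d,N,\lambda$ and on a time horizon $T$. They never depend on $C,K,M,n,\eta$ or $d_{\rm out}$.

**Definition 2 (Tracking).** Let $\bar w_{km}(\sigma)$ solve $\dot{\bar w}=P^\perp_{\bar w}\nabla\mathcal E(\bar w)$ from $w^0_{km}$. Training *tracks* $\mathcal E$ with error $\varepsilon$ if there are deterministic times $\sigma_t$, with $\sigma_0=0$ and $\sigma_{t+1}-\sigma_t\asymp\eta$, such that for each $T$,

$$\mathbb E\operatorname{avg}|w^t_{km}-\bar w_{km}(\sigma_t)|^2\lesssim\varepsilon\qquad\text{whenever }\sigma_t\le T.$$

## 3 One-layer case

As a baseline, remove the top layer. The output is then $f(x)=(KM)^{-1/2}[h(w_{km}^\top x_k)]_{k,m}$, and the filters are updated as in (1).

**Theorem 1 (One layer sees only the patch marginal).** For smooth $h$ and no augmentation, the one-layer network tracks $\mathcal E_1$ with error $\delta+\eta$, for every $n$.

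The proof is in Appendix C. Although InfoNCE couples all RFs, the limit depends only on the distribution of a single patch. Clutter and relevant patterns count equally.

## 4 Two-layer setting

### 4.1 The law of global modulation

**Theorem 2 (Limiting dynamics).** For smooth $h$, the two-layer network tracks $\mathcal E_n$ with error $\delta+\eta$. This holds for all $n,M\ge1$ and every allowed law of positive pairs, including no augmentation.

To compare with Tian (2023), let $\tilde x^w=h'(w^\top x)x$ and $A(w)=\mathbb V[\tilde x^w]$. If $h(u)=h'(u)u$, the limiting flow is

$$\dot w=\frac1n\,P_w^\perp\Big(A(w)+(n-1)\,\mathbb V_Q\,\mathbb E[\tilde x^w\mid Q]\Big)w .$$

The first term is the one-layer dynamics. The second is global modulation. Its strength is the number of *other* samples from the same generator, even when the learner is never told which samples those are.

### 4.2 The gradient sent down by the top layer

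Theorem 2 rests on an estimate that also covers ReLU. Let $H$ be the Huber function, equal to $u^2$ for $|u|\le1$ and to $2|u|-1$ otherwise. Define

$$D(s):=\log\big(N(2s/\lambda-1)\big),\qquad\gamma(s):=\lambda D(s)/s^2.$$

Both are positive for $s\ge s_0$.

**Theorem 3 (Backpropagated gradient).** Let $\bar w_{km}$ be i.i.d. unit vectors independent of the data, with

$$\bar s:=2\mathbb E\mathcal E_n(\bar w)\ge s_0,\qquad \bar b:=2\mathbb E\mathcal E_\infty(\bar w)\ge b_0>0.$$

Let $W$ consist of arbitrary unit filters, possibly depending on the data and on $\bar W$, and let $V$ be optimal for $W$. Then, with a constant that also depends on $b_0$,

$$\mathbb E\operatorname{avg}H\big(|g_{km}-\gamma(\bar s)\nabla\mathcal E_n(w_{km})|\big)\lesssim\delta+\mathbb E\operatorname{avg}|w_{km}-\bar w_{km}|^2 .$$

The proof is in Appendix B. Intuitively, weight decay confines the top layer to the directions of largest variance, which are those shared by samples of one generator. Strict convexity of $\psi$ spreads the output over many of these directions. The proof shows that outputs from one generator nearly coincide, while most other pairs have $d_{ij}^2\approx D(\bar s)$. The filters thus receive a class signal that the top layer has found by itself.

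## 5 Token sequences

We now take the data model from the experiments of Tian (2023), with wildcard positions chosen independently and with optional clutter. The activation is ReLU.

**Setup.** The tokens are the basis vectors $e_1,\dots,e_d$. The first $P$ are *relevant*, where $1\le P<d$, and the others are *noise*. Tokens may be relabeled separately in each RF. Fix $q\in(0,1)$ and put $p=(1-q)/P$.

For each $a\le P$, let $\tilde Q$ be the point mass at $e_a$ with probability $p$. With probability $q$, let it be the *wildcard*, the uniform law on all tokens. Set

$$Q=\rho\,\tilde Q+(1-\rho)\,Q_0,$$

where $\rho\in(0,1]$ and $Q_0$ is any fixed clutter distribution on the tokens. Noise tokens may be far more frequent than relevant ones.

In this section and Appendix D, $w_j$ denotes a coordinate of a filter. A filter is *lucky for* $a\le P$ if, at initialization,

$$w_a=\max_{b\le P}w_b>\frac1{d-P}\sum_{j>P}(w_j)_+ .$$

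Let $\pi_*>0$ be the probability that a filter is lucky for some token.

### 5.1 ReLU filters recover the relevant tokens

**Theorem 4 (Exact and permanent specialization).** Fix the token model, $N$, $\lambda$ and $\varepsilon\in(0,1)$. There exist $\delta_0>0$ and $T_1$ such that the following holds for every $M$ whenever $\delta+1/n+\eta\le\delta_0$. Call a filter *locked on* $a$ if

$$w^t_a\ge1-\varepsilon\quad\text{and}\quad w^t_j\le0\ \text{ for all }j\ne a,\qquad\text{for all }t\ge T_1/\eta.$$

1. The expected fraction of filters that are lucky for a token but not locked on it is at most $\varepsilon$.
2. $\pi_*\ge1-0.85^P-0.85^{d-P}$.
3. If $M=\beta P$, the expected fraction of pairs $(k,a)\in[K]\times[P]$ for which RF $k$ has a filter locked on $a$ is at least $1-e^{-\pi_*\beta}-\beta\varepsilon$.

A locked filter fires on one token and outputs exactly zero on all others. The theorem makes the lucky-initialization picture of Tian (2023) precise and quantifies the benefit of over-parameterization $\beta$.

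### 5.2 Why depth and rank matter

**Corollary 1 (Depth separation).** Take $\rho\le1/(pd+q)$, choose $Q_0$ so that all tokens are equally frequent, and use no augmentation. Let $\delta,1/n,\eta\to0$. At any fixed time $\sigma_t\le T$, the expected fraction of one-layer filters with $\max_{a\le P}w_a\ge0.8$ is at most $P/d+o(1)$. In the two-layer network, an expected fraction of at least $\pi_*-\varepsilon$ lock on relevant tokens.

For $P=30$ and $d=3000$, these fractions are 1% and, for small $\varepsilon$, more than 99%.

**Theorem 5 (Low rank limits specialization).** Consider token inputs and unit-norm ReLU filters. Let $(W,V)$ locally minimize a smooth loss of the outputs plus $\frac\lambda2\|V\|_F^2$. Alternatively, let it locally maximize the output variance subject to $\|V\|_F=1$, with positive value. Then in each RF, at most $2\operatorname{rank}V$ distinct tokens occur as filters $w_{km}=e_a$ with $v_{km}\ne0$.

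The two-layer analysis of Tian (2023) has $\operatorname{rank}V=1$. Its local optima therefore have pure filters for at most two tokens per RF. Proofs for this section are in Appendix D.

**Scope.** The top layer is optimized exactly, gradients are full-batch, and $N$ is fixed as $C$ grows. Constants can grow exponentially with $T$. The results are asymptotic and do not cover the particular sizes ($C=40$, $K=10$) simulated by Tian (2023). Training both layers at comparable speeds remains open.

## A Two lemmas

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The function $H$ is convex and 2-Lipschitz. For $u,v\ge0$, $L\ge1$ and $0\le\zeta\le2$,

$$H(u+v)\le2H(u)+2H(v),\quad H(Lu)\le L^2H(u),\quad u\le H(u)+\sqrt{H(u)},\quad\zeta u\le H(u)+\zeta^2 .$$

**A fixed dictionary.** Put $h_w(x)=h(w^\top x)$. There are functions $|\varphi_l|\le1$ and weights $\nu_l\ge0$ with $\sum_l\nu_l=1$ such that $h_w$ and every coordinate of $\tilde x^w$ have the form

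$$\sum_l\nu_l\,c_l(w)\,\varphi_l,\qquad|c_l(w)|\lesssim1.$$

For $h_w$, the coefficients are also $O(1)$-Lipschitz in $w$.

If patches lie in a finite set, take indicators of points. If $h$ is smooth, multiply $h_w$ by a smooth cutoff equal to 1 on the unit ball, and take the real Fourier series on $[-\pi,\pi]^d$. The coefficients and their $w$-gradients are $O((1+|l|)^{-d-1})$ uniformly for $|w|\le1$, which is summable.

**Quadratic forms.** For a bounded function $\varphi$, define

$$X_k^\varphi:=n^{-1/2}\big(\varphi(x_k[i])-\mathbb E\varphi\big)_{i\in I}.$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^I$ onto vectors that are constant on each generator, and let $\Pi^\perp=\mathrm{Id}-\Pi$. Put

$$\operatorname{cov}_n(\varphi,\varphi'):=\operatorname{Cov}\big(\mathbb E[\varphi|Q],\mathbb E[\varphi'|Q]\big)+\tfrac1n\mathbb E\operatorname{Cov}(\varphi,\varphi'|Q).$$

Then $2\mathcal E_n=\operatorname{cov}_n(h_w,h_w)$ and $\nabla\mathcal E_n=\operatorname{cov}_n(\tilde x^w,h_w)$. Computing entries for fixed $\varphi,\varphi'$ gives

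$$\mathbb E\,X_k^\varphi(X_k^{\varphi'})^\top=\Sigma^{\varphi,\varphi'}:=\operatorname{cov}_n(\varphi,\varphi')\,\mathrm{Id}-\operatorname{cov}_\infty(\varphi,\varphi')\,\Pi^\perp.\tag{2}$$

For $B\in\mathbb R^{I\times I}$, define

$$Z_k^{\varphi,\varphi'}(B):=\big\langle B,\,X_k^\varphi(X_k^{\varphi'})^\top-\Sigma^{\varphi,\varphi'}\big\rangle,\qquad Z_k(B):=\sum_{l,l'}\nu_l\nu_{l'}\big|Z_k^{\varphi_l,\varphi_{l'}}(B)\big|.$$

By bilinearity, $|Z_k^{\varphi,\varphi'}(B)|\lesssim Z_k(B)$ whenever $\varphi,\varphi'$ have bounded dictionary coefficients. This holds even if they depend on the data.

**Lemma 1 (Uniform isotropy).** Let $\bar W$ be independent of the data, and write $\bar h_{km}=h_{\bar w_{km}}$. There is a random variable $\xi\ge0$ with $\mathbb E\xi\lesssim\sqrt{C/K}$ such that, simultaneously for all $\|B\|_*\le1$,

$$\operatorname{avg}H(Z_k(B))\lesssim\|B\|_F^2+\xi,\qquad\big|\operatorname{avg}Z_k^{\bar h_{km},\bar h_{km}}(B)\big|\le\xi .$$

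*Proof.* Fix $|\varphi|,|\varphi'|\le1$ and numbers $|\epsilon_k|\le1$. We first show that

$$\mathbb E\Big\|\frac1K\sum_k\epsilon_k\big(X_k^\varphi(X_k^{\varphi'})^\top-\Sigma^{\varphi,\varphi'}\big)\Big\|\lesssim\sqrt{C/K}.\tag{3}$$

We use a standard consequence of Bernstein's inequality and a $1/4$-net (Vershynin, 2018, proof of Theorem 4.6.1). If $(a_k,b_k)$ are independent pairs of vectors in $\mathbb R^r$ with sub-Gaussian norm at most $\tau$, then

$$\mathbb E\Big\|\frac1K\sum_k\epsilon_k(a_kb_k^\top-\mathbb Ea_kb_k^\top)\Big\|\lesssim\tau^2\big(\sqrt{r/K}+r/K\big).$$

Split each $X_k$ as $Y_k+U_k$, where $Y_k$ is its conditional mean given the generators. By Hoeffding's inequality, $Y_k$ is $O(1)$-sub-Gaussian, and it lies in the $C$-dimensional range of $\Pi$. Given the generators, $U_k$ is centered and $O(n^{-1/2})$-sub-Gaussian.

The $YY$ terms therefore contribute $O(\sqrt{C/K})$ to (3). The $UU$ terms contribute $O(n^{-1}(\sqrt{Cn/K}+Cn/K))$, which is also $O(\sqrt{C/K})$.

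For a cross term, condition on the generators and put $\Lambda=\|K^{-1}\sum_kY_kY_k^\top\|$. On unit vectors, the bilinear form of $K^{-1}\sum_k\epsilon_kY_kU_k^\top$ is centered and sub-Gaussian with variance proxy $O(\Lambda/(Kn))$. A net of size $9^{2Cn}$ bounds the expected norm by $O(\sqrt{\Lambda C/K})$. The $YY$ estimate gives $\mathbb E\Lambda\lesssim1$, so (3) follows.

For the second inequality of the lemma, condition on $\bar W$ and expand in the dictionary. Apply (3) with $\epsilon_k$ proportional to $M^{-1}\sum_mc_l(\bar w_{km})c_{l'}(\bar w_{km})$.

For the first inequality, split $X_k^\varphi$ and $X_k^{\varphi'}$ into $C$ blocks, one per generator. These are centered, have norm at most 2, and are independent across generators. The contributions of distinct unordered pairs $\{c,c'\}$ to $Z_k^{\varphi,\varphi'}(B)$ are thus uncorrelated. Each is $O(\|B_{cc'}\|_F+\|B_{c'c}\|_F)$. Hence, for fixed $B$,

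$$\mathbb EH(Z_k^{\varphi,\varphi'}(B))\le\mathbb EZ_k^{\varphi,\varphi'}(B)^2\lesssim\|B\|_F^2.$$

Symmetrization and the contraction principle (Ledoux & Talagrand, 1991) give, with independent random signs $\epsilon_k$,

$$\mathbb E\sup_{\|B\|_*\le1}\operatorname{avg}\Big[H(Z_k^{\varphi,\varphi'}(B))-\mathbb EH(Z_k^{\varphi,\varphi'}(B))\Big]\lesssim\mathbb E\sup_{\|B\|_*\le1}\operatorname{avg}\epsilon_kZ_k^{\varphi,\varphi'}(B).$$

The right side is $O(\sqrt{C/K})$ by (3). By convexity, $H(Z_k(B))\le\sum\nu_l\nu_{l'}H(Z_k^{\varphi_l,\varphi_{l'}}(B))$. Take $\xi$ to be the corresponding weighted sum of the suprema on the left, plus the supremum in the second inequality. ∎

**Lemma 2 (Nearly equidistant points have no dominant direction).** Let $F$ have rows $f[i]/\sqrt{|I|}$, and let $\bar f=\hat{\mathbb E}f[i]$. Suppose $\|F\|_F\lesssim1$ and $0\le D\lesssim1$. For independent uniform $i,j$, put $\mathcal H=\hat{\mathbb E}H(d_{ij}^2-D)$. Then

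$$\|FF^\top\|_F^2\lesssim\mathcal H+|\bar f|^2 .$$

*Proof.* Call $i$ *heavy* if $|f[i]|^2>32\max(\|F\|_F^2,D,1)$, and *light* otherwise. At least half of all $j$ satisfy $|f[j]|^2\le2\|F\|_F^2$. For these $j$ and heavy $i$, we have $d_{ij}^2-D\ge|f[i]|^2/4\ge1$. Therefore

$$m_0:=\hat{\mathbb E}\,|f[i]|^2\,\mathbb 1[i\text{ heavy}]\le8\mathcal H.$$

Let $f'$ and $S'$ be the mean and covariance of the light points. Then $|f'|\le2(|\bar f|+m_0)$. The centered Gram matrix of the light points is the double centering of $(D-d_{ij}^2)$. Double centering does not increase the Frobenius norm, and these entries are bounded, so $\|S'\|_F^2\lesssim\mathcal H$. Finally,

$$\|FF^\top\|_F=\|\hat{\mathbb E}f[i]f[i]^\top\|_F\le m_0+|f'|^2+\|S'\|_F .$$

Squaring and using $m_0,|f'|\lesssim1$ completes the proof. ∎

## B Proof of Theorem 3

Write $h_{km}=h_{w_{km}}$ and $\zeta_{km}=|w_{km}-\bar w_{km}|$. Put $s=2\operatorname{avg}\mathcal E_n(w_{km})$, $b=2\operatorname{avg}\mathcal E_\infty(w_{km})$ and

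$$\omega:=1/C+\xi+\operatorname{avg}\zeta_{km}^2+(s-\bar s)^2+(b-\bar b)^2 .$$

The energies are bounded and Lipschitz, and the $\bar w_{km}$ are i.i.d. Hence $\mathbb E\omega\lesssim\delta+\mathbb E\operatorname{avg}\zeta_{km}^2$. With $r_{km}=|g_{km}-\gamma(\bar s)\nabla\mathcal E_n(w_{km})|$, it suffices to prove the pathwise bound $\operatorname{avg}H(r_{km})\lesssim\omega$.

**Step 1: the gradient is a quadratic form.** Let $\Phi$ have columns $X_k^{h_{km}}/\sqrt{KM}$. Set

$$\kappa=\Phi\Phi^\top,\qquad F=\Phi V^\top,\qquad G=FF^\top .$$

After a translation of all outputs, which leaves $\mathcal L$ unchanged, $F$ has rows $f[i]/\sqrt{|I|}$. Let $R=-\nabla_F\mathcal L$. Translation invariance gives $\mathbf 1^\top R=0$, so features may be centered freely. Optimality gives $\lambda V=R^\top\Phi$.

Let $\tilde X_{km}$ be the $|I|\times d$ matrix with columns $X_k^\varphi$, where $\varphi$ runs over the coordinates of $\tilde x^{w_{km}}$. By the chain rule,

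$$g_{km}=\sqrt{KM}\,\tilde X_{km}^\top R\,v_{km}=\lambda^{-1}\tilde X_{km}^\top RR^\top X_k^{h_{km}} .\tag{4}$$

If $\ell$ is a smooth function of the outputs at $i,i',j_1,\dots,j_N$, then Cauchy–Schwarz and uniformity of each index give

$$\|\nabla_F\hat{\mathbb E}\ell\|_F^2\le(N+2)\,\hat{\mathbb E}|\nabla\ell|^2.\tag{5}$$

In particular, $\|R\|_F\lesssim\|F\|_F$.

**Step 2: reduction to small $\omega$.** Comparison with $V=0$ gives $\|V\|_F\lesssim1$. Lemma 1 and $u\le1+H(u)$ give $\operatorname{avg}Z_k(B)\lesssim(1+\xi)\|B\|_*$ for all $B$. Together with (2), this yields $\|\kappa\|\lesssim1+\xi$, and so $\|F\|_F^2\lesssim1+\xi$. Applying the same bound to $B=RR^\top$, the first expression in (4) gives

$$\operatorname{avg}|g_{km}|\le\|V\|_F\big(\operatorname{avg}\|R^\top\tilde X_{km}\|_F^2\big)^{1/2}\lesssim\|R\|_F\sqrt{1+\xi}\lesssim1+\xi .$$

This proves the claim when $\omega$ exceeds any fixed positive constant. We may thus assume that $\omega$ is small. Then $\|F\|_F\lesssim1$, $b\ge b_0/2$, $s\asymp1$ and $D:=D(s)\asymp1$.

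**Step 3: the feature kernel.** Let $\bar\kappa=s\,\mathrm{Id}-b\,\Pi^\perp$. By (2),

$$\langle B,\kappa-\bar\kappa\rangle=\operatorname{avg}Z_k^{h_{km},h_{km}}(B).$$

Replacing $h_{km}$ by $\bar h_{km}$ changes a summand by at most $L\zeta_{km}Z_k(B)\le L(H(Z_k(B))+\zeta_{km}^2)$. Applying Lemma 1 to $\theta B$ gives

$$|\langle B,\kappa-\bar\kappa\rangle|\lesssim\theta\|B\|_F^2+\omega/\theta\qquad\text{if }0<\theta\le1/\|B\|_*.\tag{6}$$

Taking $B$ of rank one and $\theta=\sqrt\omega$ shows that $\|\kappa-\bar\kappa\|\lesssim\sqrt\omega$.

**Step 4: expansion of the loss.** The choice of $D$ makes $\partial_l\psi(D\mathbf 1)=-\lambda/(2sN)$ for every $l$. Let $\psi_0$ be $\psi$ minus its tangent plane at $D\mathbf 1$. The Hessian of $\psi$ is positive definite, and its first two derivatives are bounded. By convexity,

$$\psi_0(y)\asymp H(|y-D\mathbf 1|),\qquad|\nabla\psi_0(y)|\lesssim\min(1,|y-D\mathbf 1|).$$

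We have $\hat{\mathbb E}y_l=\|F\|_F^2-|\bar f|^2-\hat{\mathbb E}d_{ii'}^2$. Hence, for any output matrix $F$,

$$\mathcal L(F)=J_*-\frac\lambda{2s}\|F\|_F^2+\mathcal D(F),\tag{7}$$

where $J_*=\psi(D\mathbf 1)+\lambda D/(2s)$ and

$$\mathcal D(F):=\hat{\mathbb E}\psi_0(y)+\frac\lambda{2s}\big(|\bar f|^2+\hat{\mathbb E}d^2_{ii'}\big)\ \asymp\ \hat{\mathbb E}H(d_{ij}^2-D)+|\bar f|^2+\hat{\mathbb E}d_{ii'}^2 .$$

The top layer therefore minimizes

$$J(V):=\mathcal D(F)+\frac\lambda2\Big(\|V\|_F^2-\frac{\|F\|_F^2}s\Big).$$

**Step 5: a competitor.** Let $F_*=\sqrt{D/C}\,\Pi$. For these outputs, $d_{ij}^2$ is $0$ within a generator and $D$ across generators. Also $|\bar f|^2=D/C$ and $\|F_*\|_F^2=D$.

Take $V_0=F_*^\top\Phi/s$. It has rank at most $C$, so it can be realized isometrically in $d_{\rm out}$ dimensions. Its output is $F_0=\kappa F_*/s$. Since $\bar\kappa F_*=sF_*$,

$$F_0-F_*=(\kappa-\bar\kappa)F_*/s,\qquad\|F_0-F_*\|_F^2\lesssim\omega.$$

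Moving two outputs of $F_*$ by a total distance $u$ changes $d_{ij}^2$ by $O(u+u^2)$, and by $O(u^2)$ if they coincided. Since $H(u+u^2)\lesssim u^2$, we get $\mathcal D(F_0)\lesssim1/C+\omega\lesssim\omega$.

Moreover, $\|V_0\|_F^2=\langle F_0,F_*\rangle/s$. Therefore

$$\|V_0\|_F^2-\frac{\|F_0\|_F^2}s\le\frac{\langle F_*,F_*-F_0\rangle}s=-\frac D{s^2}\langle\Pi/C,\kappa-\bar\kappa\rangle\lesssim\omega,$$

by (6) with $\theta=1$. Thus the optimal $V$ satisfies $J(V)\le L\omega$.

**Step 6: structure of the optimum.** Expanding $\|V-F^\top\Phi/s\|_F^2\ge0$ gives

$$\|V\|_F^2-\frac{\|F\|_F^2}s\ge\frac{\langle G,s\,\mathrm{Id}-\kappa\rangle}{s^2}=\frac{b\|\Pi^\perp F\|_F^2-\langle G,\kappa-\bar\kappa\rangle}{s^2}.$$

Since $\|G\|_*\lesssim1$, Step 5 and (6) show that for all sufficiently small $\theta$,

$$\mathcal D(F)+\|\Pi^\perp F\|_F^2\lesssim\theta\|G\|_F^2+\omega/\theta .$$

Lemma 2 gives $\|G\|_F^2\lesssim\mathcal D(F)$. Choose $\theta$ to be a small constant and absorb that term on the left:

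$$\mathcal D(F)+\|\Pi^\perp F\|_F^2+\|G\|_F^2\lesssim\omega.\tag{8}$$

In particular, $\operatorname{tr}G=\hat{\mathbb E}d_{ij}^2+|\bar f|^2=D+O(\sqrt\omega)$.

**Step 7: the backpropagated signal.** Differentiating (7) in $F$ with $s$ fixed gives $R=(\lambda/s)F-\nabla\mathcal D(F)$.

The squared gradient of $y$ with respect to the outputs is $O(1+|y-D\mathbf 1|+d^2_{ii'})$. By Step 4, that of $\psi_0(y)$ is $O(\psi_0(y)+d^2_{ii'})$. The other terms of $\mathcal D$ are nonnegative quadratic forms in $F$ of bounded operator norm. Using (5) and (8), we obtain $\|\nabla\mathcal D(F)\|_F^2\lesssim\mathcal D(F)\lesssim\omega$.

Consequently $B:=RR^\top$ satisfies $\|B-(\lambda/s)^2G\|_*\lesssim\sqrt\omega$, and

$$\operatorname{tr}B=\lambda\gamma(\bar s)+O(\sqrt\omega),\qquad\|B\|_F+\langle B,\Pi^\perp\rangle\lesssim\sqrt\omega .$$

By (2) and (4),

$$\lambda g_{km}=(\operatorname{tr}B)\,\nabla\mathcal E_n(w_{km})-\langle B,\Pi^\perp\rangle\,\nabla\mathcal E_\infty(w_{km})+O(Z_k(B)).$$

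So $r_{km}\lesssim\sqrt\omega+Z_k(B)$. Since $\|B\|_*\lesssim1$, Lemma 1 gives $\operatorname{avg}H(r_{km})\lesssim\omega$. ∎

## C From gradients to trajectories

Let $\nabla\mathcal E$ be bounded, and let $\bar w_{km}$ follow the flow of $\mathcal F(w)=P_w^\perp\nabla\mathcal E(w)$. Given deterministic $\gamma_t\asymp1$, put $\sigma_{t+1}=\sigma_t+\eta\gamma_t$ and $w(\sigma)=w^t$ on $[\sigma_t,\sigma_{t+1})$. Dropping the indices $km$, define

$$r^t=|g^t-\gamma_t\nabla\mathcal E(w^t)|,\qquad\zeta(\sigma)=|w(\sigma)-\bar w(\sigma)|,$$

$$\Delta(\sigma)=\mathbb E\operatorname{avg}\zeta^2,\qquad\mathcal I(\sigma)=\mathbb E\operatorname{avg}\langle w-\bar w,\mathcal F(w)-\mathcal F(\bar w)\rangle .$$

**Lemma 3 (Comparison).** Suppose $\mathbb E\operatorname{avg}H(r^t)\lesssim\Delta(\sigma_t)+\delta'$ whenever $\sigma_t\le T$. Then, for $\sigma\le T$,

$$\Delta(\sigma)\le L\eta+\int_0^\sigma\big[2\mathcal I+L(\Delta+\delta'+\eta)\big].$$

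*Proof.* Let $w$ be a unit vector and let $w'$ be the normalization of $w+u$. Then

$$|w'-w-P_w^\perp u|+|w'-w|^2\lesssim H(|u|).$$

This is Taylor's theorem for $|u|\le1/2$ and is immediate otherwise. By convexity, $H(\eta|g^t|)\lesssim\eta(\eta+H(r^t))$. Hence

$$|w^{t+1}-w^t-\eta\gamma_t\mathcal F(w^t)|+|w^{t+1}-w^t|^2\le\eta r^t+L\eta(\eta+H(r^t)),\tag{9}$$

and the second term on the left is by itself at most $L\eta(\eta+H(r^t))$.

The reference moves by $O(\eta)$ in one step. Expanding the square therefore gives

$$\zeta(\sigma_{t+1})^2-\zeta(\sigma_t)^2\le2\int_{\sigma_t}^{\sigma_{t+1}}\langle w-\bar w,\mathcal F(w)-\mathcal F(\bar w)\rangle+2\eta\,\zeta(\sigma_t)\,r^t+L\eta(\eta+H(r^t)).$$

Use $\zeta r\le H(r)+\zeta^2$, average, and sum over $t$. Within a step, $\Delta$ changes by $O(\eta)$, and $\mathcal I$ is bounded. ∎

**Proof of Theorem 2.** Take $\mathcal E=\mathcal E_n$ and $\gamma_t=\gamma\big(2\mathbb E\mathcal E_n(\bar w(\sigma_t))\big)$. The reference filters are i.i.d. and independent of the data. Their energy is nondecreasing, so $\bar s\ge s_0$.

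The field $\mathcal F$ has bounded derivatives, uniformly in $n$. The density of $\bar w(\sigma)$ relative to the uniform law is thus at least $e^{-LT}$, which gives $\bar b\ge e^{-LT}s_0$. Theorem 3 now supplies the hypothesis of Lemma 3 with $\delta'=\delta$. Since $\mathcal I\le L\Delta$, Grönwall's inequality gives $\Delta\lesssim\delta+\eta$. ∎

**Proof of Theorem 1.** Take $\mathcal E=\mathcal E_1$, and let $s_1=2\mathbb E\mathcal E_1(\bar w(\sigma_t))$. In the one-layer network,

$$d_{ij}^2=\tfrac12\operatorname{avg}(h_{km}[i]-h_{km}[j])^2,$$

$$g_{km}=-\hat{\mathbb E}\sum_l\partial_l\psi(y)\,(h_{km}[i]-h_{km}[j_l])(\tilde x_{km}[i]-\tilde x_{km}[j_l]).$$

Here $\tilde x_{km}[i]$ is $\tilde x^{w_{km}}$ evaluated at $x_k[i]$.

Replacing $W$ by $\bar W$ changes $d_{ij}^2$ by $O(\operatorname{avg}\zeta)$. For $i,j$ from different generators, the result is an average of $K$ independent bounded variables with mean $s_1$. Hence $\mathbb E\hat{\mathbb E}|y-s_1\mathbf 1|^2\lesssim\Delta+1/C$.

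Up to this mean-square error, $g_{km}$ equals $\gamma_t:=2N/(N+e^{s_1})$ times the empirical covariance of $\tilde x_{km}$ and $h_{km}$. For two dictionary functions, the empirical covariance has mean-square error $O(1/C)$, because the data form $C$ independent blocks. The dictionary expansion makes this bound uniform in $w$.

The population covariance is $\nabla\mathcal E_1$, so Lemma 3 applies with $\delta'=\delta$. Up to this point the argument also covers ReLU. For smooth $h$, we have $\mathcal I\le L\Delta$, and Grönwall's inequality finishes the proof. ∎

## D Token sequences (Sec. 5)

### D.1 The limiting flow

Clutter adds the same constant to all conditional means. Therefore $\mathcal E_\infty(w)=\frac{\rho^2}2w_+^\top\Gamma w_+$, where $\Gamma$ is the covariance of the probability vector $\tilde Q$. We absorb $\rho^2$ into $\gamma_t$ and use

$$\mathcal F(w)=\mathbb 1[w>0]\circ\Gamma w_+-(w_+^\top\Gamma w_+)\,w .$$

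The flow is constructed as follows. Start from $v(0)=(w^0)_+$. Let $\dot v_j=(\Gamma v)_j$ while $v_j>0$, and freeze a coordinate when it reaches zero. Then $\bar w$ is the normalization of $v+\min(w^0,0)$. There are at most $d$ switches, and $\mathcal E_\infty(\bar w)$ is nondecreasing.

Let $S=\sum_{a\le P}v_a$. Let $z$ be the mean of the noise coordinates and $\bar v$ the mean of all coordinates. Put

$$\mu=pS+q\bar v,\qquad u=\bar v-\mu=p(1-P/d)(Pz-S).$$

Direct computation gives

$$(\Gamma v)_a=p(v_a-\mu)+qu/d\quad(a\le P),\qquad(\Gamma v)_j=qu/d\quad(j>P).$$

Taking $v=e_a$ shows that

$$\Gamma_{ja}\le-c_0:=-pq(d-P)/d^2\qquad\text{for }a\le P,\ j\ne a.\tag{10}$$

Also $0<\Gamma_{aa}\le1$.

**Lemma 4 (Token flow).**

1. If $w_j^0>0$, then $(\Gamma\bar w_+)_j\le(1+1/\sigma)(\bar w_j)_+$ for all $\sigma>0$.
2. For almost every initialization lucky for $a$, all other coordinates are nonpositive after a finite time, and $\bar w\to e_a$.

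*Proof.* Let $n_1$ and $n_2$ count the positive relevant and noise coordinates. Using $pS=pP\mu-qu$, we find

$$\dot z=\frac{n_2}{d-P}\cdot\frac{qu}d,\qquad\dot S=p(S-n_1\mu)+\frac{n_1qu}d=p(P-n_1)\mu-q\Big(1-\frac{n_1}d\Big)u .$$

Since $\mu\ge0$, it follows that $\dot u\le c(\sigma)u$, where

$$c=pq\Big(1-\frac Pd\Big)\Big(\frac{Pn_2}{d(d-P)}+1-\frac{n_1}d\Big)\in[0,1].$$

Thus $u\,e^{-\int_0^\sigma c}$ is nonincreasing.

*Part 1.* For relevant $j$, use (10) and the symmetry of $\Gamma$. For noise $j$, only the case $u(\sigma)>0$ needs proof. Then $u(\sigma')\ge e^{\sigma'-\sigma}u(\sigma)$ for all $\sigma'\le\sigma$. So $v_j$ has increased throughout, and

$$v_j(\sigma)\ge(1-e^{-\sigma})\,qu(\sigma)/d.$$

The claim follows from $1/(1-e^{-\sigma})\le1+1/\sigma$.

*Part 2.* Almost surely $a$ is the unique largest relevant coordinate. While $u\ge0$, we have $z\ge\bar v\ge\mu$ and $\dot z\le qu/d$. Hence

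$$\dot v_a-\dot z\ge p(v_a-z),\qquad\dot z\le pq\,z,\qquad v_a\le S\le Pz.$$

The positive gap $v_a-z$ grows at rate at least $p$, while $z$ grows at rate at most $pq<p$. These inequalities cannot hold forever. So $u$ becomes negative, and from any such time on it is bounded above by a negative constant. All noise coordinates then vanish in finite time.

When $u<0$, we have $S>0$. Differences between positive relevant coordinates grow exactly as $e^{p\sigma}$, so $v_a$ remains the largest of them and never vanishes. If a second relevant coordinate stayed positive forever, $S$ would be at least a positive multiple of $e^{p\sigma}$. This contradicts $\dot S\le p(S-\mu)\le p(1-p)S$.

Eventually only $v_a$ is positive. It then grows at rate $\Gamma_{aa}>0$, so $\bar w\to e_a$. ∎

### D.2 Proof of Theorem 4

**Two invariants.** If $w_j\le0$, then $\tilde x^w_j$ vanishes on all tokens and $g_j=0$. Nonpositive coordinates therefore stay nonpositive under (1), as in Tian (2022). By (4),

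$$w^\top g=\lambda^{-1}|R^\top X_k^{h_w}|^2\ge0.$$

If $w_a$ is the only positive coordinate, then $g$ is a nonnegative multiple of $e_a$, and $w_a$ cannot decrease. It thus suffices to establish the locking inequalities at a single step.

**Tracking.** Take $\gamma_t=\rho^2\gamma\big(2\mathbb E\mathcal E_n(\bar w(\sigma_t))\big)$ and $\sigma_*^2:=\delta+1/n+\sqrt\eta$. We may assume $\sigma_*\le1$. Along the reference flow, $\bar s\ge\bar b\ge s_0$. Also $\nabla\mathcal E_n-\nabla\mathcal E_\infty=O(1/n)$. By Theorem 3, Lemma 3 applies with $\delta'=\sigma_*^2$.

The field $\mathcal F$ is discontinuous, so $\mathcal I$ needs care. Let $\mathcal M$ be the set of $j$ for which exactly one of $w_j,\bar w_j$ is positive. Separating the Lipschitz terms gives

$$\langle w-\bar w,\mathcal F(w)-\mathcal F(\bar w)\rangle\le L\zeta^2+\sum_{j\in\mathcal M}|w_j-\bar w_j|\,(\Gamma\bar w_+)_j.\tag{11}$$

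Each $j\in\mathcal M$ has $w_j^0>0$ and $|\bar w_j|\le|w_j-\bar w_j|$. Lemma 4(1) therefore gives

$$\mathcal I\le(L+1/\sigma)\Delta.$$

For $\sigma\le\sigma_*$, we instead bound the sum in (11) by

$$L\zeta\,\mathbb 1\big[\min_j|\bar w_j|\le\zeta\big]\le L\zeta^2/\sigma_*+L\sigma_*\,\mathbb 1\big[\min_j|\bar w_j|\le\sigma_*\big].$$

The last event implies $\min_j|w^0_j|\le L\sigma_*$, which has probability $O(\sigma_*)$. So $\mathcal I\le L\Delta/\sigma_*+L\sigma_*^2$ on this interval. Lemma 3 becomes

$$\Delta(\sigma)\le L\eta+\int_0^\sigma(\ell\Delta+L\sigma_*^2),\qquad\ell(\sigma)=\begin{cases}L/\sigma_*,&\sigma\le\sigma_*,\\L+2/\sigma,&\sigma>\sigma_*.\end{cases}$$

This is the borderline singularity of Nagumo's uniqueness criterion. Since $\exp\int_\sigma^T\ell\lesssim\max(\sigma,\sigma_*)^{-2}$, Grönwall's inequality gives

$$\Delta\lesssim\eta/\sigma_*^2+\sigma_*\lesssim\sigma_*\qquad\text{on }[0,T].$$

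Hence $\mathbb E\operatorname{avg}\zeta$ and $\mathbb E\operatorname{avg}r^t$ tend to zero with $\sigma_*$, uniformly on bounded time intervals.

**Exact locking.** By Lemma 4(2), there is a $T_0$ with the following property, outside initializations of probability $\varepsilon/2$. A reference filter lucky for $a$ has $\bar w_a\ge1-\varepsilon/2$ and no other positive coordinate at all times $\sigma\ge T_0$.

Consider such a filter, a coordinate $j\ne a$, and the steps with $\sigma_t\in[T_0,T_0+6/c_0]$. As long as $w_j^t>0$, (9) and (10) give

$$w_j^{t+1}-w_j^t\le\eta\gamma_t\big(-c_0/2+L(\zeta(\sigma_t)+r^t+\eta)\big).$$

For small $\eta$, the first terms sum to at most $-2$. If the error terms sum to less than 1, every such coordinate has become nonpositive by the end of the window. If also $\zeta\le\varepsilon/2$ at that moment, the filter is locked.

By Markov's inequality, the expected fraction of filters violating either condition is at most $\varepsilon/2$ once $\delta_0$ is small. The window ends after $O(1/\eta)$ steps. This proves part 1.

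**Counting.** Luck is invariant under scaling, so we may take $w^0$ to be standard Gaussian. An unlucky filter has $\max_{a\le P}w_a\le1$ or $z(0)>1$. The first event has probability at most $0.85^P$. The function $z(0)$ is $(d-P)^{-1/2}$-Lipschitz and has mean below $0.4$. Gaussian concentration bounds the probability of the second event by $e^{-0.18(d-P)}\le0.85^{d-P}$. This proves part 2.

A given pair $(k,a)$ has no lucky filter with probability $(1-\pi_*/P)^M\le e^{-\pi_*\beta}$. In expectation, at most $\varepsilon KM=\beta\varepsilon KP$ lucky filters fail to lock. Each affects only one pair, which proves part 3. ∎

### D.3 Proof of Corollary 1

The bound on $\rho$ ensures that the required $Q_0$ exists. With equally frequent tokens,

$$2\mathcal E_1(w)=w_+^\top\big(\mathrm{Id}/d-\mathbf 1\mathbf 1^\top/d^2\big)w_+.$$

Construct its flow as in D.1. The off-diagonal entries are negative, so the sum in the analogue of (11) is at most $\zeta^2$. Thus $\mathcal I\le L\Delta$, and the proof of Theorem 1 applies.

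The law of $\bar w(\sigma)$ is invariant under permutations of the tokens, and at most one coordinate of a unit vector exceeds $3/4$. Therefore $\mathbb P[\max_{a\le P}\bar w_a>3/4]\le P/d$. Tracking and Markov's inequality give the one-layer claim. The two-layer claim is Theorem 4(1). ∎

### D.4 Proof of Theorem 5

In the second case, take the loss to be minus the output variance. Fix an RF $k$. Let $r_a$ be the sum of $-\partial\mathcal L/\partial f[i]$ over the samples with $x_k[i]=e_a$.

If $w_{km}=e_a$, stationarity in $V$ makes $v_{km}$ a positive multiple of $r_a$. In the constrained case, this uses that the Lagrange multiplier is a positive multiple of the variance.

For $b\ne a$, tilt this filter to $\sqrt{1-\epsilon^2}\,e_a+\epsilon e_b$ with $\epsilon>0$. The loss changes by

$$-\epsilon\sqrt{C/(KM)}\,\langle v_{km},r_b\rangle+O(\epsilon^2).$$

Local optimality forces $\langle v_{km},r_b\rangle\le0$. The outgoing weights of filters equal to distinct tokens thus have pairwise nonpositive inner products. They lie in a space of dimension $\operatorname{rank}V$, which holds at most $2\operatorname{rank}V$ such nonzero vectors (Rankin, 1955). ∎
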